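\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tor}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Two-Hub Allreduce: The Round--Bandwidth Trade-off\\ for Nearest-Neighbor Schedules on Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allreduce is a basic collective operation that is often run on torus networks. Cherniavskii, Kupavskii, Mironov, and Moiseev proved that a fully bandwidth-optimal allreduce on an equal-sided torus of diameter $H$ needs $2H$ or $2H-1$ rounds, according to the parity of the side length $n$. We show that in every fixed dimension $d\geq2$ the factor of two disappears once a vanishing bandwidth overhead is allowed. Our algorithm, \emph{two-hub allreduce}, takes $(1+o(1))H$ rounds and sends $1+o(1)$ times the minimum volume as $n\to\infty$. It communicates only between neighbors and loads all links equally in every round.

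We also determine the whole trade-off, up to factors depending only on $d$, for nearest-neighbor schemes that treat vector positions separately. Let $S\geq H$ be any number of rounds below the threshold above, and put $w=S-H+1$. The least relative excess volume has order $n/w$ for $d=1$, order $(2-S/H)\log(2n/w)/w$ for $d=2$, and order $(2-S/H)/w^{d-1}$ for $d\geq3$.

For $S<3H/2-1$, we obtain matching bounds on the excess bandwidth cost for tori with arbitrary side lengths of at least three. In this range the lower bound also holds for deterministic schemes that code across vector positions.
\end{abstract}

\section{Introduction}\label{sec:intro}
In an allreduce, every node of a network contributes a vector and must learn the elementwise reduction of all the vectors. Data-parallel training performs this operation at every gradient step, and many scientific codes depend on it as well. Since a number of supercomputers and accelerator clusters are wired as tori, there is a long line of allreduce algorithms for this topology~\cite{jain,sack,swing,bfb,sp}.

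The $\alpha$--$\beta$ model charges $\alpha$ for each round and $\beta$ for each bit on the busiest link of a round. When messages travel one link per round, each term has a simple lower bound. The number of rounds is at least the diameter $H$. On $p$ nodes, each vector position needs at least $2p-2$ transmissions. We ask how closely one algorithm can approach both bounds.

Cherniavskii, Kupavskii, Mironov, and Moiseev~\cite{sp} settled one end of this question. They call a scheme \emph{fully bandwidth-optimal} if it has minimum volume, uses only one-hop transmissions, and is perfectly balanced in each round. On the $n\times\cdots\times n$ torus, they prove that the least number of rounds of such a scheme is $2H$ for odd $n$ and $2H-1$ for even $n$. Their SP-allreduce takes $2H$ rounds. Their lower bound analyzes schedules with exactly $2p-2$ transmissions, and so it does not say what a shorter schedule costs.

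We determine the order of this cost for every number of rounds. Our algorithm, two-hub allreduce, starts from an identity. If $a$ and $b$ are antipodal nodes of a torus with even sides, then all nodes $u,v$ satisfy
\begin{equation}\label{eq:antipodal}
 \bigl(\dist(u,a)+\dist(a,v)\bigr)+\bigl(\dist(u,b)+\dist(b,v)\bigr)=2H .
\end{equation}
Thus every input can reach every destination within $H$ rounds through one of two fixed hubs. The right hub depends only on the distances of $u$ and $v$ from $a$. Each hub can therefore collect the inputs one distance layer at a time and send out running totals, without waiting for the complete result. Performing this exchange only among a sparse set of leaders makes its cost small.

\subsection{Our Contributions}
All results concern schemes in which a message crosses one link per round. Vector positions are treated separately unless we say otherwise, and implicit constants depend only on the dimension $d$. As in~\cite{sp}, load balancing assumes that the vector splits into $2dp$ equal chunks.
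\begin{enumerate}
\item On equal-sided tori, we determine the order of the least excess volume for every number of rounds (Theorem~\ref{thm:main}). The optimum is attained with perfect per-round balance. This contains the lower bound of~\cite{sp} and makes it quantitative. For small fixed $\varepsilon>0$ and large $n$, the number of rounds beyond $H$ needed for relative overhead $\varepsilon$ has order $\varepsilon^{-1}\log n$ if $d=2$, and order $\varepsilon^{-1/(d-1)}$ if $d\geq3$.
\item On equal-sided tori with $d\geq2$, a single scheme has running time within a factor $1+o(1)$ of the optimum, uniformly in $\alpha$, $\beta$, and the vector size (Corollary~\ref{cor:time}). Fully bandwidth-optimal schemes lose a factor approaching two when latency dominates.
\item On tori with arbitrary sides of length at least three, we determine the order of the least excess bandwidth cost for $H\leq S<3H/2-1$ rounds (Theorem~\ref{thm:rect}). This lower bound also covers coding across vector positions.
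\end{enumerate}
Our schedules count every input exactly once. They work for any associative and commutative reduction and need no subtraction.

\section{Model and Background}\label{sec:model}
\subsection{Allreduce and its representation}
Let $G=(V,E)$ be a torus with $p$ nodes. Each node has $D=2d$ outgoing links and can use them concurrently, so $|E|=pD$. Each node holds a vector of $N$ bits.

Fix one vector position. A \emph{schedule} with $S$ rounds is a finite multiset of transmissions $u\to v$ between adjacent nodes, each assigned to a round in $\{1,\ldots,S\}$. Rounds may be empty. For $A\subseteq V$, let $x_A$ be the reduction of the inputs of $A$. A transmission carries one value $x_A$ that its sender holds at the start of the round. Nodes may store values, and may form $x_{A\cup B}$ from $x_A$ and $x_B$ when $A$ and $B$ are disjoint. A schedule is \emph{exact} if its messages can be chosen so that every node ends with $x_V$.

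A \emph{causal path} is a walk whose steps are transmissions in strictly increasing rounds. A schedule is \emph{connected} if it contains a causal path from every node to every other node. Exact schedules are connected, and connectivity is the correctness condition of the information-flow model in~\cite[Appendix~A]{sp}. Our constructions are exact and our lower bounds use only connectivity, so the results hold under either convention.

Every connected schedule has at least $2p-2$ transmissions; see~\cite{patarasuk} and~\cite[Proposition~2.1]{sp}.

\begin{definition}[Excess]
The \emph{excess} $X(S)$ is the least number of transmissions in an exact schedule with $S$ rounds, minus $2p-2$.
\end{definition}

A \emph{one-hop scheme} assigns an exact schedule to every vector position. Let $\ell_s(e)$ be the number of bits on link $e$ in round $s$.

For one lower bound we also consider \emph{coded schemes}. Here the inputs belong to an abelian group of order $2^N$, and every node must output their sum. In round $s$, link $e$ carries a prescribed number $\ell_s(e)$ of bits. These may be any deterministic function of the sender's input and the messages it received earlier.

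\subsection{The \texorpdfstring{$\alpha$--$\beta$}{alpha--beta} model and bandwidth deficiencies}
Following~\cite{sp}, we define the volume, the bandwidth cost, and the running time by
\[
 \Vol=\sum_{s,e}\ell_s(e),\qquad Q=\sum_s\max_e\ell_s(e),\qquad T=\alpha S+\beta Q .
\]
The \emph{bandwidth deficiency} is $\Psi=\Vol/(2N(p-1))$, and the \emph{load-balancing deficiency} is $\Omega=pDQ/\Vol$. For one-hop schemes both are at least one. The third deficiency of~\cite{sp} is the average route length $\Theta$, which equals one here. Hence
\[
 Q=Q_0\Psi\Omega,\qquad\text{where}\quad Q_0=\frac{2N(p-1)}{pD}.
\]
Full bandwidth optimality means $\Psi=\Theta=\Omega=1$. The least bandwidth deficiency of a one-hop scheme with $S$ rounds is
\begin{equation}\label{eq:psi}
 \Psi^*(S)=1+\frac{X(S)}{2p-2}.
\end{equation}

\subsection{Torus notation}
The node set is $\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_d}$, with $n_1\geq\cdots\geq n_d\geq3$. Neighbors differ by $\pm e_i$, where $e_i$ is the $i$th unit vector. Put $m_i=\lfloor n_i/2\rfloor$. Every node has eccentricity $H=\sum_i m_i$, and $n_1/3\leq H\leq dn_1/2$. When all sides equal $n$, we write $\Tor_n^d$ for the torus and set $m=\lfloor n/2\rfloor$.

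We write $f\lesssim f'$ if $f\leq Cf'$ for a constant $C$ depending only on $d$, and $f\asymp f'$ if both $f\lesssim f'$ and $f'\lesssim f$. For real $\rho>0$ and integers $1\leq w\leq H$, define
\begin{equation}\label{eq:phi}
 \sigma(\rho)=\prod_{i=2}^d\min\{\rho,n_i\},\qquad
 \Phi(w)=\sum_{j=1}^{\lceil H/w\rceil}\frac{p}{\sigma(jw)} .
\end{equation}
The function $\sigma$ is nondecreasing, and $\sigma(c\rho)\leq c^{d-1}\sigma(\rho)$ for $c\geq1$. Also $p/\sigma(\rho)\geq n_1$. The function $\Phi$ is nonincreasing.

On $\Tor_n^d$, every term of~\eqref{eq:phi} has $jw\leq2H\leq dn$, so $\sigma(jw)\asymp(jw)^{d-1}$. Summing over $j$ gives
\begin{equation}\label{eq:phiequal}
 \frac{\Phi(w)}{p}\asymp
 \begin{cases}
 n/w,&d=1,\\
 \log(2n/w)/w,&d=2,\\
 1/w^{d-1},&d\geq3.
 \end{cases}
\end{equation}

\subsection{Related work}\label{sec:related}
\paragraph{Minimum-volume allreduce.}
Ring allreduce~\cite{patarasuk} has minimum volume and takes $2(p-1)$ rounds. Bucket~\cite{jain,sack} lowers the count to $2d(n-1)$ on $\Tor_n^d$. The breadth-first broadcast schedules of Zhao et al.~\cite{bfb} perform a bandwidth-optimal allgather in $H$ rounds on any torus, and hence an allreduce in $2H$ rounds.

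\paragraph{SP-allreduce.}
The closest earlier result is~\cite[Theorem~4.2]{sp}. It states that on $\Tor_n^d$, $n\geq3$, the least number of rounds of a fully bandwidth-optimal scheme is
\begin{equation}\label{eq:smin}
 S_{\min}=\begin{cases}2H,&n\text{ odd},\\2H-1,&n\text{ even}.\end{cases}
\end{equation}
In our notation, $X(S)=0$ exactly when $S\geq S_{\min}$. We take the cost model and the symmetrization method from that paper. Lu, He, Yan, and Tang~\cite{lu} subsequently determined how many chunks perfect balance requires on even square tori, at minimum volume and $2H-1$ rounds. Our exact schedules follow the same rules as theirs.

\paragraph{Multi-hop rounds.}
Swing~\cite{swing} and $k$-SP-allreduce~\cite{sp} count a route of any length as one round, and can thus finish in fewer than $H$ rounds. Our lower bounds do not apply to that way of counting. They do apply if each round is charged for its longest route, since such a scheme can then be simulated hop by hop with the same link traffic.

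\paragraph{Gossip and temporal graphs.}
Czumaj, G\k{a}sieniec, and Pelc~\cite{czumaj} studied time against the number of calls for gossip in complete networks. Minimizing the size of a connected schedule under a deadline is a directed form of the Minimum Aged Labeling problem of Klobas, Mertzios, Molter, and Spirakis~\cite{klobas}. They showed that the optimum on a cycle is quadratic when the deadline is the diameter, which corresponds to $d=w=1$ in Theorem~\ref{thm:main}. Approximation algorithms for that problem appear in~\cite{carnevale} and, for doubling graphs, in~\cite{doubling}. Routing through a sparse dominating set, as our leaders do, is a standard device that is also used in~\cite{carnevale}. Our problem additionally requires each input to be counted once, and asks for the excess over $2p-2$ rather than the total.

\paragraph{Other approaches.}
Yang~\cite{yang} characterizes optimal allreduce throughput on broad classes of networks in a fluid model. The dyadic merging of shortest paths in Lemma~\ref{lem:weight} is a familiar way to build rectilinear Steiner arborescences; see~\cite{rao} for that problem.

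\section{Two-Hub Allreduce: Construction and Symmetry}\label{sec:construction}
\subsection{An exchange through two hubs}
Let $U$ be a nonempty set of nodes at a common distance $\ell$ from a node $h$. A \emph{layer tree} is a tree formed by shortest paths from all nodes of $U$ to $h$. Any union of such paths contains a layer tree: keep one edge toward $h$ at each vertex, and follow these edges from $U$.

Suppose that each tree vertex at distance $i\geq1$ from $h$ sends to its parent in round $\ell-i+1$. The nodes of $U$ send their inputs. The other vertices combine what they receive on this tree, without adding their own inputs. Then $h$ holds $x_U$ after round $\ell$. In the opposite direction, a value that $h$ holds after round $H-\ell$ reaches all of $U$ by round $H$. Either operation uses one transmission per edge.

For $A\subseteq V$, split $A$ into layers by distance from $h$, and choose a smallest layer tree for each nonempty layer. Let $W(A,h)$ be the sum of their numbers of edges. By the observation above, $W(A,h)$ is monotone and subadditive in $A$.

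\begin{definition}[Hubs]
Nodes $a,b$ are \emph{hubs} for a pair $(A,B)$ of node sets if:
\begin{enumerate}
\item[(i)] the function $\dist(\cdot,a)+\dist(\cdot,b)$ is constant on $A$ and is constant on $B$;
\item[(ii)] for all $u\in A$ and $v\in B$, some $h\in\{a,b\}$ has $\dist(u,h)+\dist(h,v)\leq H$.
\end{enumerate}
\end{definition}

\begin{lemma}[Two-hub exchange]\label{lem:exchange}
Let $a,b$ be hubs for a pair $(A,B)$ of nonempty sets. Then $x_A$ can be delivered to all nodes of $B$ in $H$ rounds, using at most $W(A,a)+W(A,b)+W(B,a)+W(B,b)$ transmissions.
\end{lemma}
\begin{proof}
Let $A_i$ and $B_j$ consist of the nodes of $A$ and $B$ at distance $i$ and $j$ from $a$. Let $c_A,c_B$ be the constants in~(i). These sets are also the layers around $b$, at distances $c_A-i$ and $c_B-j$. Starting in round one, gather every nonempty $A_i$ at both hubs. Hub $a$ holds $x_{A_i}$ after round $i$, and hub $b$ holds it after round $c_A-i$.

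Fix a nonempty $B_j$. After round $H-j$, hub $a$ combines the values $x_{A_i}$ with $i\leq H-j$ and sends the result to $B_j$. For every remaining nonempty $A_i$ we have $i+j>H$, so (ii) gives $c_A-i\leq H-(c_B-j)$. After round $H-(c_B-j)$, hub $b$ can therefore combine the values with $i>H-j$ and send the result to $B_j$. A hub with no values to combine sends nothing.

Both messages arrive by round $H$, and their source sets partition $A$. Each layer tree is used at most once.
\end{proof}

If all sides are even, then $a=(0,\ldots,0)$ and $b=(m_1,\ldots,m_d)$ satisfy $\dist(u,a)+\dist(u,b)=H$ for every $u$. This proves~\eqref{eq:antipodal} and shows that they are hubs for $(V,V)$. For odd sides we use a bounded number of hub pairs.

\begin{lemma}[Choice of hubs]\label{lem:hubs}
The nodes of any torus can be partitioned into at most $(4d)^d$ classes so that every ordered pair of classes, equal or not, has hubs.
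\end{lemma}

The proof is in Appendix~\ref{app:hubs}.

\subsection{Two-hub allreduce construction}\label{sec:steps}
Let $H\leq S\leq2H-1$, and set
\[
 w=S-H+1,\qquad g=\left\lceil\frac{w}{4d}\right\rceil,\qquad r=2d(g-1).
\]
Then $g\leq n_1$ and $H+2r\leq S$.

\begin{description}
\item[Step 1 (Cells and leaders).]
Put $\nu_i=\max\{1,\lfloor n_i/g\rfloor\}$. Cut $\{0,\ldots,n_i-1\}$ into $\nu_i$ intervals starting at $0,g,\ldots,(\nu_i-1)g$. Each interval has at most $2g-1$ elements, and at least two if $g\geq2$. A \emph{cell} is a product of such intervals, and its \emph{leader} is its lowest corner. Let $L$ be the set of leaders.

\item[Step 2 (Local reduction).]
A node at offset $z\neq0$ from its leader chooses an axis $i$ with $z_i>0$. Its parent is the node at offset $z-e_i$. Note that $|z|_1\leq r$. In round $r-|z|_1+1$, the node sends its parent the reduction of its own input and its children's messages. After $r$ rounds, every leader holds the aggregate of its cell.

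\item[Step 3 (Exchange among leaders).]
Regard the cell aggregates as the inputs of the leaders. For every ordered pair $(A,B)$ of classes from Lemma~\ref{lem:hubs} that both meet $L$, apply Lemma~\ref{lem:exchange} to $(A\cap L,B\cap L)$. These exchanges run concurrently for $H$ rounds. Every leader obtains one aggregate from each such class $A$, and combines them into $x_V$.

\item[Step 4 (Local broadcast).]
Every leader sends $x_V$ through its cell by reversing Step~2. This takes $r$ rounds.
\end{description}

\subsection{Per-round balance}
The next lemma is the symmetrization argument of~\cite[Lemma~3.1]{sp}. It does not require the schedule to be a tree.

\begin{lemma}[Symmetrization]\label{lem:sym}
On $\Tor_n^d$, an exact schedule with $S$ rounds and $K$ transmissions gives a one-hop scheme with $S$ rounds, $\Psi=K/(2p-2)$, and $\Omega=1$.
\end{lemma}
\begin{proof}
Consider the $2dp$ automorphisms $u\mapsto y\pm\pi(u)$, where $y\in V$ and $\pi$ is a cyclic shift of the coordinates. For any two directed links, exactly one of these maps sends the first to the second. Give a chunk of $N/(2dp)$ bits to the image of the schedule under each map. Every transmission of the original schedule then contributes exactly one chunk to every link in its round.
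\end{proof}

\section{The Optimal Trade-off on Tori}\label{sec:torus}
\subsection{Bandwidth guarantees}
\begin{lemma}[Total size of the layer trees]\label{lem:weight}
The leader set of Section~\ref{sec:steps} satisfies $W(L,h)\lesssim\Phi(w)$ for every node $h$.
\end{lemma}
\begin{proof}
The cycle in coordinate $i$ is covered by the two arcs $\{h_i+\epsilon y:0\leq y\leq m_i\}$, $\epsilon=\pm1$. Consecutive leader coordinates are $g$ apart, except possibly across one gap. Each arc therefore meets them in at most two progressions of difference $g$. It follows that $L$ is a union of at most $4^d$ grids
\[
 P=\Bigl\{h+\sum_i\epsilon_i(c_i+gz_i)e_i:\ 0\leq z_i<\mu_i\Bigr\},
\]
where $\mu_i\leq\nu_i$ and all offsets $c_i+gz_i$ lie in $[0,m_i]$. It suffices to bound $W(P,h)$. The layers of $P$ are the sets on which $|z|_1$ is constant. Any path that decreases the offsets to zero, one unit at a time, is a shortest path to $h$.

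Let $J=\lceil\log_2\nu_1\rceil$ and $z^{(j)}=2^j\lfloor z/2^j\rfloor$, with coordinatewise rounding. Then $z^{(J)}=0$. Route the node with index $z$ through the nodes with indices $z^{(1)},\ldots,z^{(J)}$, and then to $h$. In each segment, decrease the coordinates in a fixed order. For $0\leq j<J$, the segment from $z^{(j)}$ to $z^{(j+1)}$ depends only on $j$ and $z^{(j)}$. Within one layer, equal segments need to be counted only once.

Fix $j<J$ and put $\rho=g2^j$, so that $\rho\leq n_1$. Segment $j$ has length at most $d\rho$. The number of values of $z^{(j)}$ is at most
\[
 \prod_i\left\lceil\frac{\nu_i}{2^j}\right\rceil
 \leq\prod_i\left\lceil\frac{n_i}{\rho}\right\rceil
 \leq\prod_i\frac{2n_i}{\min\{\rho,n_i\}}
 =\frac{2^dp}{\rho\,\sigma(\rho)} .
\]
Each value occurs in at most $d2^j$ layers, because $0\leq|z|_1-|z^{(j)}|_1\leq d(2^j-1)$. Write $\varphi_l=p/\sigma(gl)$. Over all layers, the segments with index $j$ thus contribute at most $d^22^d\cdot2^j\varphi_{2^j}$ edges. Since $\varphi_l$ is nonincreasing and $2^j<\nu_1$ for $j<J$,
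\[
 \sum_{j<J}2^j\varphi_{2^j}\leq2\sum_{l=1}^{\nu_1}\varphi_l .
\]
The final segment, to $h$, has length at most $dn_1$ and occurs in at most $d\nu_1$ layers. As $\varphi_l\geq n_1$, it contributes at most $d^2\sum_{l\leq\nu_1}\varphi_l$ edges. Hence $W(P,h)\lesssim\sum_{l\leq\nu_1}\varphi_l$.

Finally, $g\geq w/(4d)$ gives $\varphi_l\leq(4d)^{d-1}p/\sigma(lw)$ and $\nu_1\leq n_1/g\leq12d\lceil H/w\rceil$. The terms $p/\sigma(lw)$ are nonincreasing, so $\sum_{l\leq\nu_1}\varphi_l\leq12d(4d)^{d-1}\Phi(w)$.
\end{proof}

\begin{theorem}[Two-hub schedule]\label{thm:upper}
On any torus, if $H\leq S\leq2H-1$ and $w=S-H+1$, then $X(S)\lesssim\Phi(w)$.
\end{theorem}
\begin{proof}
The schedule of Section~\ref{sec:steps} is exact and takes $H+2r\leq S$ rounds. Steps~2 and~4 together use $2(p-|L|)\leq2p-2$ transmissions. By Lemma~\ref{lem:exchange}, Step~3 uses at most $4(4d)^{2d}\max_hW(L,h)$ transmissions. Lemma~\ref{lem:weight} completes the proof.
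\end{proof}

When $S$ is close to $2H$, a simpler schedule is cheaper.

\begin{proposition}[Square schedule]\label{prop:square}
On $\Tor_n^d$ with $d\geq2$, put $\eta=n-2m\in\{0,1\}$. If $k\geq1$ and $q=k+2\eta\leq m$, then $X(2H-k)\leq4q-2$.
\end{proposition}
\begin{proof}
Take the corners of a square: $a_1=0$, $a_2=qe_1+qe_2$, $b_1=qe_1$, and $b_2=qe_2$. The pairwise distances of three points on an $n$-cycle sum to at most $n$. Thus the distances from any point of the cycle to $0$ and to $q$ sum to at most $n-q$. Every node $u$ therefore satisfies
\[
 \dist(u,a_1)+\dist(u,a_2)\leq2(n-q)+2(d-2)m=2(H+\eta-q).
\]
The same holds for $b_1,b_2$. So BFS forests rooted at $\{a_1,a_2\}$ and at $\{b_1,b_2\}$ have depth at most $H+\eta-q$.

Reduce along the first forest. Send the aggregate at each $a_i$ to each $b_j$ along a path of length $q$. Both $b_1$ and $b_2$ now form $x_V$ and broadcast it along the second forest. This takes at most $2(H+\eta-q)+q=2H-k$ rounds and uses $2(p-2)+4q$ transmissions.
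\end{proof}

For example, on the $64\times64$ torus a fully bandwidth-optimal scheme needs $127$ rounds. Proposition~\ref{prop:square} and Lemma~\ref{lem:sym} give $96$ rounds with $\Psi=1+126/8190<1.016$ and $\Omega=1$.

\subsection{Optimality of the schedules}\label{sec:optimality}
We use three lower bounds, which are proved in Appendix~\ref{app:lower}. Write $w=S-H+1$ and $k=2H-S$.

The first bound comes from the fact that an input traveling to a farthest node can fall at most $w-1$ rounds behind a shortest route. It gives $X(S)\gtrsim\Phi(w)$ for $w<H/2$ (Lemma~\ref{lem:windows}). The second gives $X(S)\geq k$ on $\Tor_n^d$ for all $H\leq S<S_{\min}$ (Lemma~\ref{lem:linear}). The third shows that on a cycle $X(S)\geq n/3$ in the same range (Lemma~\ref{lem:ring}).

\begin{theorem}[Optimal trade-off]\label{thm:main}
On $\Tor_n^d$, $n\geq3$, let $H\leq S<S_{\min}$, with $S_{\min}$ as in~\eqref{eq:smin}. Put $w=S-H+1$ and $k=2H-S$. The least bandwidth deficiency of a one-hop scheme with $S$ rounds satisfies
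\[
 \Psi^*(S)-1\asymp
 \begin{cases}
 \dfrac nw,&d=1,\\[2ex]
 \dfrac kH\cdot\dfrac{\log(2n/w)}{w},&d=2,\\[2ex]
 \dfrac kH\cdot\dfrac1{w^{d-1}},&d\geq3,
 \end{cases}
\]
with constants depending only on $d$. It is attained by a scheme with $2dp$ equal chunks and $\Theta=\Omega=1$.
\end{theorem}
\begin{proof}
The last statement follows from Lemma~\ref{lem:sym}. By~\eqref{eq:psi} and~\eqref{eq:phiequal}, it remains to show that $X(S)\asymp\Phi(w)$ for $d=1$ and $X(S)\asymp(k/H)\Phi(w)$ for $d\geq2$. Note that $1\leq k\leq H$.

\emph{Upper bound.} Theorem~\ref{thm:upper} settles $d=1$. Let $d\geq2$. If $k+2\leq m$, Proposition~\ref{prop:square} gives $X(S)\leq4k+6\leq10k$. This suffices because $\Phi(w)\geq n\geq2H/d$. Otherwise $k\geq\max\{1,m-1\}\geq m/2$. Then $k/H\geq1/(2d)$, and Theorem~\ref{thm:upper} suffices.

\emph{Lower bound.} If $w<H/2$, Lemma~\ref{lem:windows} gives $X(S)\gtrsim\Phi(w)\geq(k/H)\Phi(w)$. If $w\geq H/2$, then $\Phi(w)\asymp n\asymp H$ by~\eqref{eq:phiequal}. The required bound is then Lemma~\ref{lem:linear} for $d\geq2$ and Lemma~\ref{lem:ring} for $d=1$.
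\end{proof}

The behavior just below $S_{\min}$ depends on the dimension. On a cycle, saving a single round raises $\Psi^*$ from $1$ to more than $7/6$. For $d\geq2$ the cost starts linearly: for even $n$ and $2\leq k\leq n/2$,
\[
 k\leq X(2H-k)\leq4k-2 .
\]

We now turn to running time. Every one-hop scheme takes time at least
\[
 T_0=\alpha H+\beta Q_0 .
\]
SP-allreduce takes $T_0+\alpha H$. By~\eqref{eq:smin}, every fully bandwidth-optimal scheme takes at least $T_0+\alpha(H-1)$.

\begin{corollary}[Running time]\label{cor:time}
On $\Tor_n^d$ with $d\geq2$ and $n\geq3$, put
\[
 \delta=\sqrt{(\ln n)/n}\quad\text{if }d=2,\qquad
 \delta=n^{-1+1/d}\quad\text{if }d\geq3 .
\]
There is a one-hop scheme on $2dp$ equal chunks, independent of $\alpha$, $\beta$, and $N$, for which $T-T_0\lesssim\delta T_0$. The order of $\delta$ is best possible: if $\alpha H=\beta Q_0>0$, every one-hop scheme has $T-T_0\gtrsim\delta T_0$.
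\end{corollary}
\begin{proof}
Let $w_0=\lceil\delta H\rceil$. Since $1\leq\delta H<H$, we have $w_0\leq H$ and $w_0\asymp\delta n$. Equation~\eqref{eq:phiequal} then gives $\Phi(w_0)/p\asymp\delta$. Apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:sym} with $S=H+w_0-1\leq(1+\delta)H$. The resulting scheme has $Q/Q_0-1\lesssim\delta$, which proves the first claim.

If $\alpha H=\beta Q_0$, any one-hop scheme has $T/T_0\geq(S/H+\Psi)/2$. When $S-H\geq\delta H/4$, this is at least $1+\delta/8$. Otherwise $w\leq w_0$, $k>3H/4$, and $S<5H/4\leq S_{\min}$. Theorem~\ref{thm:main} then gives $\Psi-1\gtrsim\Phi(w)/p\geq\Phi(w_0)/p\asymp\delta$.
\end{proof}

\section{Extension to Rectangular Tori}\label{sec:rect}
With unequal sides, symmetry alone does not balance the traffic between different axes. A suitable choice of parents balances Steps~2 and~4 exactly. The imbalance in Step~3 then affects only the constant in the excess.

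\begin{theorem}[Arbitrary side lengths]\label{thm:rect}
Consider a torus with sides $n_1\geq\cdots\geq n_d\geq3$. Let $H\leq S\leq2H-1$ and $w=S-H+1$. There is a one-hop scheme with $S$ rounds and $2dp$ equal chunks such that
\[
 \frac{Q}{Q_0}-1\lesssim\frac{\Phi(w)}{p}.
\]
If $S<3H/2-1$, then every one-hop scheme and every coded scheme with $S$ rounds satisfies
\[
 \frac{Q}{Q_0}-1\geq\frac{1}{4\cdot3^d}\cdot\frac{\Phi(w)}{p}.
\]
\end{theorem}

Appendix~\ref{app:rect} contains the proof.

For instance, let $d\geq2$ and take $w=\lceil H/\sqrt{n_2}\rceil\geq\sqrt{n_2}/3$. The sum defining $\Phi(w)/p$ has at most $\lceil\sqrt{n_2}\rceil$ terms, and term $j$ is at most $1/(jw)+1/n_2$. Thus $\Phi(w)/p\lesssim(\log n_2)/\sqrt{n_2}$. In fixed dimension, $(1+o(1))H$ rounds and bandwidth cost $(1+o(1))Q_0$ can therefore be attained together whenever the second-longest side tends to infinity.

\section{Conclusion}\label{sec:conclusion}
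On large equal-sided tori of fixed dimension at least two, the second traversal of the diameter in a minimum-volume allreduce can be almost entirely removed at a vanishing relative cost in bandwidth. Two-hub allreduce and the square schedule together attain the optimal order of excess among one-hop schemes, for every number of rounds below $S_{\min}$.

These results are analytical, and we have not run simulations. The constants in Theorem~\ref{thm:upper} are large and have not been optimized, so on small tori the relevant guarantee is Proposition~\ref{prop:square}. Two-hub allreduce also stores several partial aggregates per position. Different nodes combine them in different orders, so their floating-point results need not be bitwise identical. We leave open the leading constants, and the range $S\geq3H/2-1$ for unequal sides and for coded schemes.

\appendix

\section{Lower Bounds on the Excess}\label{app:lower}
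\subsection{Traffic in consecutive time windows}
A \emph{slot} is a pair $(e,s)$ of a directed link and a round. For $u\neq v$, a set $C$ of slots \emph{separates} $u$ from $v$ if it meets every walk of slots from $u$ to $v$ with strictly increasing rounds. The standard cut-set bound states that in this case
\begin{equation}\label{eq:cut}
 \sum_{(e,s)\in C}\ell_s(e)\geq N .
\end{equation}
For a one-hop scheme, this holds because every position has a causal path from $u$ to $v$.

For a coded scheme, consider two executions whose inputs differ only at $u$, and suppose their messages agree on $C$. By induction on $s$, if the input or received messages of a node differ after round $s$, then that node is reachable from $u$ by an increasing walk of slots that avoids $C$ and ends by round $s$. Thus $v$ gives the same output in both executions, although the sums differ. It follows that the $2^N$ inputs of $u$ produce distinct messages on $C$, which proves~\eqref{eq:cut}.

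\begin{lemma}[Time windows]\label{lem:windows}
On any torus, consider a one-hop or coded scheme with $S\geq H$ rounds, and let $w=S-H+1$. Rounds $1,\ldots,w$ carry at least $pN$ bits, and so do rounds $H,\ldots,S$. If $w<H/2$, then
\[
 \Vol\geq N\left(2p+\frac{\Phi(w)}{2\cdot3^d}\right),
 \qquad\text{and in particular}\qquad
 X(S)\geq\frac{\Phi(w)}{2\cdot3^d}.
\]
\end{lemma}
\begin{proof}
For each node $u$, fix a node $\bar u$ at distance $H$. An increasing walk between these two nodes has at least $H$ steps. It therefore starts in a round at most $w$ and ends in a round at least $H$. By~\eqref{eq:cut}, node $u$ sends at least $N$ bits in rounds $1,\ldots,w$, and receives at least $N$ bits in rounds $H,\ldots,S$. Summing over $u$ proves the first claim.

Suppose $w<H/2$, and let $J=\lceil H/w\rceil-2\geq1$. For $1\leq j\leq J$, let window $j$ consist of rounds $jw+1,\ldots,(j+1)w$. These windows are disjoint and lie within rounds $w+1,\ldots,H-1$.

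An increasing walk from $u$ to $\bar u$ contains a step that leaves a node at distance exactly $jw$ from $u$. At least $jw$ steps precede this step, and at least $H-jw-1$ follow it. Its round thus lies between $jw+1$ and $S-(H-jw-1)=(j+1)w$. So the slots of window $j$ whose sender is at distance $jw$ from $u$ separate $u$ from $\bar u$. They carry at least $N$ bits.

The number of nodes at distance $jw$ from a given sender is at most
\[
 2\prod_{i=2}^d\min\{2jw+1,n_i\}\leq2\cdot3^{d-1}\sigma(jw),
\]
since coordinates $2,\ldots,d$ leave at most two choices for the first coordinate. Summing over $u$, we find that window $j$ carries at least $Np/(2\cdot3^{d-1}\sigma(jw))$ bits.

The terms of $\Phi(w)$ are nonincreasing and $J\geq\lceil H/w\rceil/3$. The first $J$ terms therefore sum to at least $\Phi(w)/3$. Adding the early rounds, the windows, and the late rounds gives the volume bound. The bound on $X(S)$ is the case of a single position.
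\end{proof}

\subsection{The cost of each saved round}
\begin{lemma}[Linear bound]\label{lem:linear}
On $\Tor_n^d$, if $H\leq S<S_{\min}$, then $X(S)\geq k$, where $k=2H-S$.
\end{lemma}
\begin{proof}
First let $k\geq2$. Delete the empty rounds of a connected schedule. This leaves a connected schedule with $S'$ rounds, where $H\leq S'\leq S\leq2H-2$. By Lemma~\ref{lem:windows}, rounds $1,\ldots,S'-H+1$ contain at least $p$ transmissions, and so do rounds $H,\ldots,S'$. These ranges are disjoint. Between them lie $2H-S'-2\geq k-2$ nonempty rounds. The total is at least $2p+k-2$.

The remaining case is $k=1$, so $n=2m+1$ is odd and $S=2H-1$. Let $A$ be the set of nodes that send nothing before round $H$. Let $B$ be the set of nodes that receive nothing after round $H$.

For $u\in A$, causal paths to $u+(m,\ldots,m)$ and $u-(m,\ldots,m)$ have only $H$ rounds available. Both are thus shortest paths that start in round $H$. Because $n$ is odd, the first uses only steps $+e_i$ and the second only steps $-e_i$. Hence $u$ sends at least twice in round $H$. By the same argument with time reversed, each node of $B$ receives at least twice in round $H$.

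Round $H$ therefore contains at least $2\max\{|A|,|B|\}\geq|A|+|B|$ transmissions. There are at least $p-|A|$ earlier transmissions and at least $p-|B|$ later ones. The total is at least $2p$.
\end{proof}

\subsection{The jump on a cycle}
\begin{lemma}[Cycle bound]\label{lem:ring}
On $\Tor_n^1$, where $S_{\min}=n-1$, we have $X(S)\geq n/3$ for $H\leq S\leq n-2$.
\end{lemma}
\begin{proof}
Removing a closed subwalk from a causal path leaves a causal path. We may thus assume that all paths run in a single direction. Every directed link is used, since the other route between its endpoints has $n-1>S$ steps. Write the number of transmissions as $2n+t$ with $t\geq0$. The excess of the schedule is $t+2$.

Call a node \emph{light} if each of its four incident directed links is used exactly once. At most $t$ links are used more than once, so at least $n-2t$ nodes are light.

Let $y$ be light. Let $i_+$ and $o_+$ be the rounds in which $y$ receives and sends in the positive direction, and define $i_-$ and $o_-$ likewise. At most $i_++i_-$ other nodes can reach $y$. Similarly, $y$ can reach at most $(S-o_++1)+(S-o_-+1)$ other nodes. Both numbers are at least $n-1$. Adding the two inequalities gives
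\[
 (i_+-o_+)+(i_--o_-)\geq2n-4-2S\geq0 .
\]
So in at least one direction no causal path passes through $y$. We say that $y$ \emph{blocks} this direction.

Suppose two distinct light nodes $y,y'$ block the same direction, say the positive one. The path from $y-1$ to $y+1$ must take $n-2$ steps in the negative direction. Hence $S=n-2$, and in each round $s$ this path leaves node $y-s$. The corresponding path for $y'$ leaves $y'-s$, so the two paths share no transmission. Together with the $n$ positive links, this gives at least $3n-4$ transmissions. The excess is at least $n-2\geq n/3$.

Otherwise there are at most two light nodes. Then $n-2t\leq2$, and the excess is at least $n/2+1$.
\end{proof}

\section{Hubs for Arbitrary Side Lengths}\label{app:hubs}
\begin{proof}[Proof of Lemma~\ref{lem:hubs}]
Represent coordinate $i$ by an integer in $(-n_i/2,n_i/2]$, and let $\dist_i$ denote distance on that cycle. Then $\dist_i(y,0)=|y|$. For $y\geq0$ we have $\dist_i(y,m_i)=m_i-|y|$. For $y<0$ we have
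\[
 \dist_i(y,m_i)=n_i-m_i-|y|,\qquad \dist_i(y,-m_i)=m_i-|y| .
\]

Let $M$ be the least power of two greater than $d$, so $M\leq2d$. The class of a node $u$ records, for each $i$, whether $u_i<0$ and the residue of $|u_i|$ modulo $M$. There are at most $(2M)^d\leq(4d)^d$ classes.

Fix classes $A$ and $B$. Put $f_i=-m_i$ if both are negative in coordinate $i$, and $f_i=m_i$ otherwise. Put $\kappa_i=1$ if $n_i$ is odd and exactly one of the two classes is negative in coordinate $i$, and $\kappa_i=0$ otherwise. Let $\kappa=\sum_i\kappa_i\leq d$. The formulas above show that $|u_i|+\dist_i(u_i,f_i)$ is constant on $A$ and constant on $B$. They also give
\begin{equation}\label{eq:far}
 \dist_i(u_i,f_i)+\dist_i(v_i,f_i)=2m_i+\kappa_i-|u_i|-|v_i|
 \qquad(u\in A,\ v\in B).
\end{equation}

For $I\subseteq\{1,\ldots,d\}$, let $h_I$ have coordinate $f_i$ for $i\in I$ and coordinate $0$ for $i\notin I$. Every complementary pair $h_I,h_{I^c}$ satisfies condition~(i). We choose $I$ so that (ii) holds as well. Write
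\[
 \lambda_I(u,v)=\dist(u,h_I)+\dist(h_I,v).
\]
Equation~\eqref{eq:far} has three consequences on $A\times B$. First, $\lambda_I+\lambda_{I^c}=2H+\kappa$. Second, the residue of $\lambda_I$ modulo $M$ does not depend on $(u,v)$. Third, adding a new index $i$ to $I$ changes $\lambda_I$ by
\[
 \gamma_i=2m_i+\kappa_i-2|u_i|-2|v_i|,
\]
which is odd when $\kappa_i=1$.

We now use the simplest case of the Cauchy--Davenport argument. An odd number $\gamma$ generates $\mathbb Z_M$. Hence $R\cup(R+\gamma)$ is strictly larger than $R$ for every nonempty proper subset $R$ of $\mathbb Z_M$. Apply this once for each index with $\kappa_i=1$. Since $\kappa<M$, the residues of $\lambda_I$ take at least $\kappa+1$ values as $I$ varies.

We can therefore choose $I$ so that $\lambda_I$ is congruent to none of the $\kappa$ numbers $H+1,\ldots,H+\kappa$. For every $(u,v)\in A\times B$, either $\lambda_I(u,v)\leq H$ or $\lambda_I(u,v)>H+\kappa$. In the second case $\lambda_{I^c}(u,v)<H$. Thus $h_I$ and $h_{I^c}$ are hubs for $(A,B)$.
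\end{proof}

\section{Balance on Rectangular Tori}\label{app:rect}
The following lemma is an analogue, for a box rooted at a corner, of the balanced breadth-first schedules of~\cite{bfb} and the two-tree construction of~\cite{sp}.

\begin{lemma}[Balanced parents]\label{lem:hall}
Let $l_1,\ldots,l_d\geq1$ and $\ell\geq1$. Let $Y$ be the set of $z\in\prod_i\{0,\ldots,l_i\}$ with $|z|_1=\ell$. There are $d$ assignments, each giving every $z\in Y$ an axis $i$ with $z_i>0$, that together use each axis exactly $|Y|$ times.
\end{lemma}
\begin{proof}
Form a bipartite graph with $d$ copies of each $z\in Y$ and $|Y|$ copies of each axis. Join the copies of $z$ to the copies of $i$ when $z_i>0$. A perfect matching gives the required assignments. For a set $I$ of axes, let $Y_I$ consist of the points of $Y$ supported in $I$. By Hall's theorem, it suffices to prove $d|Y_I|\leq|I||Y|$ for every $I$.

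For $z\in Y_I$, fix $i(z)\in I$ with $z_{i(z)}>0$. For each $j\notin I$, the point $z-e_{i(z)}+e_j$ belongs to $Y\setminus Y_I$. This point determines $j$, and together with $i(z)$ it determines $z$. Hence
\[
 (d-|I|)\,|Y_I|\leq|I|\,(|Y|-|Y_I|),
\]
which is the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
If $g\geq2$, apply Lemma~\ref{lem:hall} to every layer of every cell. This gives $d$ two-hub schedules that differ only in the parents used in Steps~2 and~4. If $g=1$, these steps are empty, and we take $d$ copies of one schedule.

Apply the $2p$ automorphisms $u\mapsto y\pm u$ to each of the $d$ schedules. Give each image a chunk of $N/(pD)$ bits. For any two directed links along the same axis, exactly one of these maps sends the first to the second. So the number of chunks on a link in round $s$ equals the total number of transmissions along its axis in round $s$ of the $d$ schedules.

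In Steps~2 and~4, Lemma~\ref{lem:hall} shows that this total equals the number of transmissions of a single schedule in that round. In Step~3, it is at most $d$ times that number. Let $K$ be the number of transmissions in Step~3 of one schedule. Summing over the rounds gives
\[
 Q\leq\frac{N}{pD}\bigl(2(p-|L|)+dK\bigr)\leq Q_0\left(1+\frac{dK}{2p-2}\right).
\]
The proof of Theorem~\ref{thm:upper} shows that $K\lesssim\Phi(w)$. This proves the upper bound.

For the lower bound, the condition $S<3H/2-1$ is equivalent to $w<H/2$. The maximum link load in a round is at least the average, so Lemma~\ref{lem:windows} gives
\[
 \frac{Q}{Q_0}\geq\frac{\Vol}{2N(p-1)}\geq1+\frac{\Phi(w)}{4\cdot3^d\,p}.\qedhere
\]
\end{proof}

\end{document}
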